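# A short proof of the optimal query bounds for finding graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Kim proved that a hidden graph with $n$ vertices and at most $m$ edges can be found with $\mathcal O\big(\frac{m\log(n^2/m)}{\log(m+1)}\big)$ non-adaptive cross-additive queries. We give a proof that has no division into cases and no thresholds on degrees or edge counts. It applies the classical Littlewood–Offord inequality twice, and one sum serves as the union bound both times.

The same lemma gives the bound $\mathcal O\big(\frac{m\log n}{\log(m+1)}\big)$ for all $m$ and arbitrary real weights. It also shows that non-adaptive queries meet the counting lower bound, up to an absolute constant, on every family of graphs closed under deleting edges.

*Keywords:* Combinatorial search; Graph finding; Cross-additive query; Coin weighing; Littlewood–Offord theorem

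## 1. Introduction

### 1.1. Graph finding problem

A graph $G$ on the vertex set $[n]=\{1,\dots,n\}$ is hidden, and we wish to identify it by counting edges. A *cross-additive query* names two disjoint sets $S,T\subseteq[n]$ and receives the number $\mu_{S,T}(G)$ of edges between them. An *additive query* names one set and receives the number of edges inside it. When edges have weights, total weights replace these numbers. An algorithm is *non-adaptive* if it fixes all its queries before seeing any answer.

The additive answers for $S$, $T$ and $S\cup T$ determine $\mu_{S,T}(G)$, so all upper bounds below hold for additive queries too. Throughout, $n\ge2$ and logarithms have base 2.

The problem arose in the physical mapping of DNA [8]. Grebinski and Kucherov [9] showed that $\mathcal O(dn)$ non-adaptive additive queries suffice for graphs of maximum degree $d$. Grebinski [7] extended this to $d$-degenerate graphs and conjectured the bound $\mathcal O(m)$ for all graphs with $m=\Omega(n)$ edges. Choi and Kim [5] confirmed the conjecture by determining the query complexity of the following problem up to a constant factor.

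**Problem 1** *(Unweighted graphs).*

INPUT: $n$, $m$, and query access to a graph on $[n]$ with at most $m$ edges
OUTPUT: its edge set

**Theorem 1.1** (Choi and Kim). *For all $1\le m\le\binom n2$, Problem 1 can be solved non-adaptively with $\mathcal O\big(\frac{m\log(n^2/m)}{\log(m+1)}\big)$ cross-additive queries.*

They also treated weighted graphs, assuming that the absolute values of the weights lie in $[n^{-a},n^b]$ and that $m$ is at least a large power of $\log n$. Bshouty and Mazzawi removed first the restriction on $m$ [2] and then the restriction on the weights [3], and went on to hypergraphs [1]. Their theorems are stated for additive queries, but the construction in [1] uses disjoint sets and covers cross-additive queries. We prove this stronger form.

**Problem 2** *(Weighted graphs).*

INPUT: $n$, $m$, and query access to a graph on $[n]$ with at most $m$ edges, whose weights are arbitrary non-zero reals
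OUTPUT: its edges and their weights

**Theorem 1.2** (Choi and Kim; Bshouty and Mazzawi). *For all $m\ge1$, Problem 2 can be solved non-adaptively with $\mathcal O\big(\frac{m\log n}{\log(m+1)}\big)$ cross-additive queries.*

The proof in [5] sorts the differences of two candidate graphs into four classes and gives an argument for each. It then repeats the analysis with weights.

The closest proof to ours is the shorter one of Bshouty and Mazzawi, which we describe in the form given in [1], specialized to graphs. Differences with at most $m/\log m$ edges are handled by a separate lemma and a separate set of queries. In each remaining difference, many vertices of degree below $m^{2/3}$ are selected. One side of every query is fixed by a Chernoff bound, so that each selected vertex often lies outside that side and sends non-zero weight to it. The other side is then chosen at random.

We borrow three ideas from that proof: choosing the queries in two steps, bounding a product of support sizes in terms of their sum, and passing to a prime field for real weights. The simplification comes from two changes.

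* We ask queries in pairs, one from each side of a cut. Every vertex then takes part in every pair, and both steps become instances of the same inequality.
* We bound the failure probability of each difference by a negative power of *its own* number of non-isolated vertices. The bound has the same form in both steps and holds from a single edge upward. Small graphs and high degrees therefore need no special treatment.

Table 1 lists what is no longer needed.

**Table 1.** Ingredients of the proofs.

| | Choi–Kim [5] | Bshouty–Mazzawi [1] | This paper |
|---|---|---|---|
| cases with different arguments | 4 | 2 | 1 |
| threshold on the number of edges | yes | yes | no |
| selection of vertices by degree | yes | yes | no |
| separate constant-probability detection lemma | yes | yes | no |
| Chernoff bound | yes | yes | no |

Since the argument never refers to $m$, it proves more. For a family $\mathcal G$ of unweighted graphs on $[n]$, let $\mathcal G_k$ consist of its members with at most $k$ edges, and put
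$$\lambda(\mathcal G)=\max_{k\ge1}\frac{\log|\mathcal G_k|}{\log(k+1)}.$$

**Theorem 1.3.** *Let $\mathcal G$ be closed under deleting edges, with $|\mathcal G|\ge2$. A hidden member of $\mathcal G$ can be found non-adaptively with at most $560\,\lambda(\mathcal G)$ cross-additive queries. Every deterministic algorithm, adaptive or not, needs at least $\lambda(\mathcal G)$ queries.*

We have not seen this statement in the literature. Theorem 1.1 is a special case of it.

### 1.2. Related problems

Two further problems are studied in [5]. In the *coin weighing problem*, at most $m$ of $n$ coins deviate from a known weight, and a scale reports the total weight of any set of coins. In the *Fourier coefficient problem*, we may evaluate a 2-bounded pseudo-Boolean function
$$f(x)=a_0+\sum_i a_i(-1)^{x_i}+\sum_{i<j}a_{ij}(-1)^{x_i+x_j},\qquad x\in\{0,1\}^n,$$
of whose real coefficients at most $m$ are non-zero. Both problems reduce to Problem 2. The resulting statement contains Theorem 1.3 and Corollary 1.4 of [5], and it can also be deduced from [1,3].

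**Corollary 1.4.** *The weights of all the coins can be found with $\mathcal O\big(\frac{m\log n}{\log(m+1)}\big)$ non-adaptive weighings. The same bound holds for the number of non-adaptive evaluations needed to find all coefficients of $f$.*

### 1.3. Organization

Section 2 contains the one probabilistic inequality that we use. Section 3 proves the main lemma and Theorems 1.1 and 1.3. Theorem 1.2 is derived in Section 4 and Corollary 1.4 in Section 5. Section 6 has some closing remarks.

## 2. Anti-concentration inequality

From now on, $\mathbb F$ is either $\mathbb R$ or the field $\mathbb Z_p$ for a prime $p>n$.

**Theorem 2.1** *(Littlewood–Offord inequality).* *Suppose that exactly $s$ of $a_1,\dots,a_n\in\mathbb F$ are non-zero. For a uniformly random $S\subseteq[n]$,*
$$\Pr\Big[\sum_{i\in S}a_i=0\Big]\le(s+1)^{-1/2}.$$

The real case is due to Erdős [6], and it is all that Theorems 1.1 and 1.3 require. Sums of residues were treated by Griggs [10], and a modular version with a smaller exponent is used in [1]. For completeness we include Erdős's argument for $\mathbb R$ and a standard Fourier argument for $\mathbb Z_p$ (cf. Halász [11]).

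**Proof.** The cases $s=0,1$ are clear. Let $s\ge2$, with $a_1,\dots,a_s$ non-zero. The numbers $b_j=4^{-j}\binom{2j}{j}$ satisfy $b_j\le(2j+2)^{-1/2}$ for $j\ge1$. This follows by induction from $b_1=\frac12$ and $(2j+1)^2(2j+4)\le(2j+2)^3$. It thus suffices to bound the probability by $b_{\lceil s/2\rceil}$ or by $b_{\lfloor s/2\rfloor}$.

Over $\mathbb R$, reverse the membership in $S$ of each $i$ with $a_i<0$. The event now says that $\sum_{i\in S}|a_i|$ has a prescribed value, and the subsets of $[s]$ with this property form an antichain. By Sperner's theorem [13], such an antichain has at most $\binom{s}{\lfloor s/2\rfloor}=2^sb_{\lceil s/2\rceil}$ members.

Over $\mathbb Z_p$, let $j=\lfloor s/2\rfloor$, let $\omega$ be a primitive complex $p$th root of unity, and put $\varphi(u)=|1+\omega^u|/2\le1$. The probability equals
$$\frac1p\sum_{u\in\mathbb Z_p}\prod_{i=1}^s\frac{1+\omega^{ua_i}}2\ \le\ \frac1p\sum_{u}\prod_{i=1}^{2j}\varphi(ua_i)\ \le\ \frac1p\sum_u\varphi(u)^{2j}.$$
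The last step uses Hölder's inequality and the fact that each map $u\mapsto ua_i$ permutes $\mathbb Z_p$. Finally, $\varphi(u)^{2j}=4^{-j}\sum_{h=-j}^{j}\binom{2j}{j+h}\omega^{uh}$. Its average over $u$ is $b_j$, because $j<p$. □

## 3. Finding graphs

A *weighted graph over $\mathbb F$* assigns an element of $\mathbb F$ to each pair of vertices of $[n]$. Its edges are the pairs of non-zero weight. A *star* is a weighted graph with at least one edge in which some vertex, a *center*, meets every edge. We write $G_v$ for the graph formed by the edges of $G$ at $v$, with their weights.

Answers to queries are linear in the weights. Hence two graphs are distinguished exactly when some query has a non-zero answer on their difference. All our results come from the following lemma.

**Lemma 3.1** *(Main lemma).* *Let $q$ be a positive integer, and let $\mathcal D$ be a family of non-zero weighted graphs over $\mathbb F$ such that*

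(i) *$G_v\in\mathcal D$ whenever $G\in\mathcal D$ and $v$ is not isolated in $G$, and*

(ii) *for each $k\ge1$, at most $(k+1)^q$ members of $\mathcal D$ have exactly $k$ edges.*

*Then there is a sequence of $112(q+2)$ cross-additive queries in which every $G\in\mathcal D$ receives a non-zero answer.*

We first deduce the two theorems on unweighted graphs.

**Proof of Theorem 1.3.** Write $\lambda=\lambda(\mathcal G)$, and note that $\lambda\ge1$ because $|\mathcal G_1|\ge2$. Over $\mathbb R$, let $\mathcal D$ consist of the differences $G-H$ of distinct members of $\mathcal G$. As $\mathcal G$ is closed under deleting edges, these are exactly the non-zero graphs with weights $\pm1$ whose positive edges and negative edges each form a member of $\mathcal G$. This gives (i). It also shows that at most $|\mathcal G_k|^2\le(k+1)^{2\lambda}$ differences have $k$ edges.

Lemma 3.1 with $q=\lceil2\lambda\rceil$ provides at most $112(2\lambda+3)\le560\lambda$ queries that distinguish all members of $\mathcal G$. The algorithm asks them and returns the only member consistent with the answers.

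For the lower bound, every answer on a graph in $\mathcal G_k$ lies in $\{0,\dots,k\}$. An algorithm using at most $L$ queries must therefore have $(k+1)^L\ge|\mathcal G_k|$ for all $k$. □

**Proof of Theorem 1.1.** Let $\mathcal G$ be the family of graphs with at most $m$ edges, and put $g(k)=k\log(n^2/k)/\log(k+1)$. The maximum defining $\lambda(\mathcal G)$ is attained at some $k\le m$. For this $k$ we have $n^2/k>2$, and so
$$|\mathcal G_k|\le\Big(\frac{en^2}{2k}\Big)^k\le\Big(\frac{n^2}k\Big)^{2k}.$$
Thus $\lambda(\mathcal G)\le2g(k)$. With $x=\log(m/k)\ge0$,
$$\log\frac{n^2}k\le(1+x)\log\frac{n^2}m\qquad\text{and}\qquad\log(m+1)\le(1+x)\log(k+1),$$
since the logarithms on the right are at least 1. Hence $g(k)\le2^{-x}(1+x)^2g(m)\le3g(m)$, and Theorem 1.3 applies. □

It remains to prove the lemma. We first choose cuts across which every star often has non-zero weight. For any graph in $\mathcal D$, each non-isolated vertex then often sends non-zero weight across the cut. We add these weights over a random set of vertices, and the sums are unlikely all to vanish.

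**Proof of Lemma 3.1.** Put $t=4(q+2)$ and $\ell=14t$. Let $\nu(G)\ge2$ be the number of non-isolated vertices of $G\in\mathcal D$. If $G$ has $k$ edges, then $\nu(G)^2\ge k+1$. So (ii) gives
$$\sum_{G\in\mathcal D}\nu(G)^{-t/2}\ \le\ \sum_{k\ge1}(k+1)^{q-t/4}\ =\ \sum_{k\ge1}(k+1)^{-2}\ <\ 1.\tag{1}$$

*Step 1: the cuts.* Choose $T_1,\dots,T_\ell\subseteq[n]$ uniformly and independently, and write $\bar T_i=[n]\setminus T_i$. Let $H\in\mathcal D$ be a star and let $\nu=\nu(H)$. Given the side containing its center, each of its $\nu-1$ edges crosses the cut $(T_i,\bar T_i)$ independently with probability $\frac12$. By Theorem 2.1, the cut weight $\mu_{T_i,\bar T_i}(H)$ vanishes with probability at most $\nu^{-1/2}$. The probability that at least $13t$ of the $\ell$ cut weights vanish is therefore at most
$$\binom{14t}{t}\nu^{-13t/2}\le\nu^{-t/2},$$
because $\binom{14t}t\le(14e)^t\le2^{6t}\le\nu^{6t}$. By (1), we can fix the sets $T_i$ so that *every star in $\mathcal D$ has non-zero weight across more than $t$ of the cuts.*

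*Step 2: the queries.* Choose $S_1,\dots,S_\ell\subseteq[n]$ uniformly and independently. For each $i$, take the two cross-additive queries
$$(S_i\cap T_i,\ \bar T_i)\qquad\text{and}\qquad(S_i\cap\bar T_i,\ T_i).$$
Let $G\in\mathcal D$ and $\nu=\nu(G)$. Let $d_i(v)=\mu_{T_i,\bar T_i}(G_v)$ be the weight that $v$ sends across the $i$th cut. The answers to the $i$th pair of queries add up to
$$\sum_{v\in S_i}d_i(v).$$

Let $s_i$ be the number of vertices with $d_i(v)\ne0$, so that $0\le s_i\le\nu$. By (i) and Step 1, each non-isolated vertex is counted for more than $t$ indices $i$. Hence $\sum_is_i\ge\nu t$. Theorem 2.1 and Bernoulli's inequality $(1+\nu)^{s_i/\nu}\le1+s_i$ now give
$$\Pr[\text{all answers on }G\text{ are }0]\ \le\ \prod_{i=1}^\ell(1+s_i)^{-1/2}\ \le\ (1+\nu)^{-\sum_is_i/(2\nu)}\ \le\ \nu^{-t/2}.$$
By (1) again, some choice of the sets $S_i$ gives every $G\in\mathcal D$ a non-zero answer. The number of queries is $2\ell=112(q+2)$. □

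## 4. Finding weighted graphs

There are infinitely many graphs with real weights. Following Bshouty and Mazzawi [1,3], we count graphs over a prime field instead.

**Proof of Theorem 1.2.** By Bertrand's postulate there is a prime $p$ with $n<p\le2n$. Let $\mathcal D$ be the family of all weighted graphs over $\mathbb Z_p$ with between $1$ and $2m$ edges. It satisfies (i), and at most $\big(\binom n2p\big)^k\le n^{3k}$ of its members have $k$ edges. Since $k/\log(k+1)$ is increasing, (ii) holds with
$$q=\Big\lceil\frac{6m\log n}{\log(2m+1)}\Big\rceil .$$

Take the queries given by Lemma 3.1. Let $M$ be the $0$–$1$ matrix with a row for each query and a column for each pair of vertices, recording which pairs the query counts. By the lemma, any $k\le2m$ columns of $M$ are linearly independent over $\mathbb Z_p$. They therefore have a $k\times k$ minor that is non-zero modulo $p$. This minor is a non-zero integer, so the columns are also independent over $\mathbb R$.

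It follows that distinct real-weighted graphs with at most $m$ edges give different answers. The algorithm tries each set of at most $m$ pairs and solves the linear system for weights supported on that set. Any solution it finds is the hidden graph. □

## 5. Coin weighing and Fourier coefficients

**Proof of Corollary 1.4.** In both problems we apply Theorem 1.2 on the vertex set $\{0,1,\dots,n\}$.

For coins, give the pair $\{0,i\}$ the deviation of coin $i$ from the known weight, and give all other pairs weight zero. If $0\notin S\cup T$, the answer to $(S,T)$ is zero. Otherwise it is obtained by weighing whichever of $S$ and $T$ does not contain $0$.

For the function $f$, give $\{0,i\}$ the weight $a_i$ and $\{i,j\}$ the weight $a_{ij}$. Let $c(A)$ be the total weight of the edges leaving a vertex set $A$. For $A\subseteq[n]$ with indicator vector $1_A$, we have $2c(A)=f(0^n)-f(1_A)$. Sets containing $0$ are handled by taking complements, which does not change $c$. Since
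$$2\mu_{S,T}=c(S)+c(T)-c(S\cup T),$$
each query costs three evaluations besides the single evaluation at $0^n$. Once all $a_i$ and $a_{ij}$ are known, $f(0^n)$ determines $a_0$. □

## 6. Concluding remarks

Theorem 1.3 lets an algorithm use prior information at the optimal cost. For example, suppose that the hidden graph is an arbitrary subgraph of a known graph with $N\ge1$ edges. Then $|\mathcal G_k|\le(eN/k)^k$ for $k\le N$. The computation in the proof of Theorem 1.1, with $eN$ in place of $n^2$ and $m=N$, shows that $\mathcal O(N/\log(N+1))$ queries suffice. The lower bound in Theorem 1.3 remains valid when a query may count the edges in an arbitrary set of pairs. On families closed under deleting edges, such queries therefore save only a constant factor, even if asked adaptively.

As in [5], our queries are shown to exist by a probabilistic argument, and decoding is by exhaustive search. We have not optimized the constants. Polynomial-time algorithms with optimal query complexity are known when adaptivity is allowed [4,12], but the present proof does not provide a non-adaptive one.
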